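# Online Traveling Salesman Problems with Interdependent Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Online TSP with Flexible Service of Jaillet and Lu, a server pays its makespan plus a separate penalty for each request it rejects. We ask what happens when penalties do not add up, because some requests can replace one another or are useful only together. We let the revenue be any nondecreasing function of the set of served requests, and take the penalty to be the revenue forgone.

We determine the optimal deterministic competitive ratio for submodular, supermodular and arbitrary revenue. We do so on the non-negative real line, the real line and the plane, and in the worst case over trees and over geodesic metric spaces. The ratio is always either 2 or $c^*=(5+\sqrt{17})/4\approx2.28$. The second number is the ratio of Jaillet and Lu's first algorithm for general spaces, which they later improved to 2 for additive penalties. We show that 2 remains attainable for all submodular revenue, whereas $c^*$ cannot be improved in the plane once pairs of requests can complement each other.

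For the same spaces and classes we also find the optimal factor on the makespan when the offline penalty is counted with factor one. Here submodular revenue already forces $c^*$ on the line. Finally, for additive penalties we give polynomial-time algorithms with ratio 2 on trees and 2.78 on general spaces.

## 1 Introduction

A server that may turn down requests needs a price for doing so. The Online TSP with Flexible Service [11] gives each request its own penalty and sums the penalties of the rejected ones. This treats all requests as unrelated.

Requests are often related. A parcel that may be left at either of two addresses creates two *substitutes*: once one is served, the other is worth nothing. A contract that pays only if two sites are both visited creates two *complements*. Does such dependence make online routing harder, and if so, by how much?

The answer involves the constant

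$$c^*=\frac{5+\sqrt{17}}4,\qquad\text{which satisfies}\qquad c^*=2+\frac1{2c^*-1}.$$

It appeared in [11] as the guarantee of the algorithm WOE ("Wait, Optimize, Estimate") and was superseded by the ratio 2 in [12]. We show that it is the exact competitive ratio when arbitrary dependence is allowed.

### 1.1 Context and Definitions

All metric spaces are geodesic, so that the server can travel along shortest paths. A *tree* has finitely many edges, some of which may be infinite rays.

> **The TSP with Interdependent Penalties**
>
> **Instance:** A metric space with origin $o$, and a finite, possibly empty, set $N$ of requests. Request $i$ has a location $l_i$ and a release date $r_i\ge0$. The revenue is a nondecreasing function $v:2^N\to\mathbb R_+$ with $v(\emptyset)=0$. The server starts at $o$ at time 0, moves with speed at most one, and must finish at $o$. It may serve $i$ whenever it is at $l_i$ at or after time $r_i$. Its makespan is the earliest time after which it neither moves nor serves.
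>
> **Offline version:** The whole instance is known at time 0.
>
> **Online version:** At time $t$ the server knows only $N_t=\{i:r_i\le t\}$ and the values of $v$ on subsets of $N_t$.
>
> **Objective:** Minimize the makespan plus the penalty $P(A)=v(N)-v(A)$, where $A$ is the set of served requests.

The problem of [11] is the *additive* case $v(S)=\sum_{i\in S}p_i$. Revenue is *submodular* if $v(S\cup S')+v(S\cap S')\le v(S)+v(S')$ for all $S,S'$, and *supermodular* if the reverse inequality always holds. These classes model substitutes and complements, respectively. Running times assume an oracle for $v$.

Let $T(S)$ be the least makespan needed to serve $S$. Let $L(S)$ be the length of a shortest closed tour from $o$ through $S$. Then $T(S)\ge L(S)$, and $T(S)\ge r_i$ for every $i\in S$. The offline optimum is $C_{opt}=\min_S\{T(S)+P(S)\}$.

All online algorithms are deterministic. We write $M$, $A$ and $C=M+P(A)$ for the online makespan, served set and cost. An algorithm is *$c$-competitive* if $C\le c\,C_{opt}$ on every instance. We call it *$c$-preserving* if on every instance

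$$C\le c\,T(S)+P(S)\qquad\text{for all }S\subseteq N.$$

In terms of the *net cost* $M-v(A)$, this reads

$$M-v(A)\le c\,T(S)-v(S)\qquad\text{for all }S\subseteq N.\tag{1}$$

For $c\ge1$, a $c$-preserving algorithm is $c$-competitive. It also earns at least the net profit of an offline server whose time is $c$ times as expensive. This guarantee stays informative when large penalties are unavoidable.

### 1.2 Our Contributions

Each entry below gives the optimal competitive ratio, followed by the optimal preserving factor. An entry for a class of spaces refers to the worst case over that class.

| Space | Submodular | Supermodular | Arbitrary |
|---|---|---|---|
| $\mathbb R_+$ | $2,\ 2$ | $2,\ 2$ | $2,\ 2$ |
| $\mathbb R$; trees | $2,\ c^*$ | $2,\ 2$ | $c^*,\ c^*$ |
| Euclidean plane; general spaces | $2,\ c^*$ | $c^*,\ c^*$ | $c^*,\ c^*$ |

The upper bounds are Theorems 1, 2, 5 and 7. The first two take polynomial time, while the last two use an exact offline solver to reach these values. The lower bounds equal to $c^*$ are Theorems 3, 4 and 6. Theorem 4 is the most involved. Its adversary works over many phases, although each customer has only two possible locations.

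The lower bounds equal to 2 come from [11, Theorem 1]: with additive penalties, no algorithm on $\mathbb R_+$ is $c$-competitive for $c<2$. Lower bounds pass from $\mathbb R_+$ to $\mathbb R$, and from $\mathbb R$ to the plane, by projecting the server's trajectory.

Three consequences concern the original additive problem:

- On every tree there is a polynomial-time 2-preserving algorithm.
- On general spaces there is a polynomial-time 2.78-competitive algorithm. The bound $1.5\rho+1$ of [11] is about 3.40 at the approximation ratio $\rho=1.599$ that we use.
- On general spaces no algorithm is $c$-preserving for $c<49/24$, although the competitive ratio 2 is attainable. We do not determine the optimal preserving factor in this additive case. It lies in $[49/24,\,c^*]$.

### 1.3 Literature Review

Ausiello et al. [4] introduced the online TSP with release dates. They showed that the optimal ratio on general spaces is 2 when the server must return to the origin. The optimal ratios on $\mathbb R_+$ and $\mathbb R$ are $3/2$ and about $1.64$; see Blom et al. [7] and Bjelde et al. [5]. Given a $\rho$-approximation for tours, the SmartStart algorithm of Ascheuer et al. [1] has ratio $(4\rho+1+\sqrt{1+8\rho})/4$. Section 4.3 borrows its waiting rule and obtains the same ratio with optional requests and submodular revenue.

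For optional requests, Ausiello et al. obtained the ratio 2 for the online Quota TSP [3] and $7/3$ when a quota is combined with additive penalties [2]. Jaillet and Lu [11] treated additive penalties with a re-optimization algorithm of ratio 2 on $\mathbb R_+$ and $\mathbb R$, and with WOE on general spaces. They later reached the optimal ratio 2 on general spaces, and also studied immediate accept-or-reject decisions [12]. Sections 2 and 4.1 modify the two algorithms of [11]. Section 3.3 uses the idea, also from [11], of releasing small penalties along the offline server's way home.

Penalties given by set functions have been studied in network design, both offline [10] and online [13]. There the cost is the length of a network, and elapsed time plays no role. Condition (1) is an online analogue of the Lagrangian-multiplier-preserving property of prize-collecting algorithms such as that of Goemans and Williamson [8].

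**Outline:** Section 2 deals with the non-negative real line, Section 3 with the real line and trees, and Section 4 with general spaces. Section 5 lists open questions.

## 2 Interdependent Penalties on $\mathbb R_+$

A *plan* is a route from the current position to $o$, together with released requests to be served on it. Its net cost is the value of $M-v(A)$ that results if the plan is carried out and nothing else is done.

> **Algorithm Replan on $\mathbb R_+$**
>
> 0. Start with the plan of staying idle, whose net cost is 0.
> 1. At each release date $t$, let $x$ be the current position. For each $i\in N_t$ form a candidate: go to $\max\{x,l_i\}$ and then to $o$, serving all remaining requests of $N_t$ in $[0,l_i]$.
> 2. Adopt the best candidate if its net cost is smaller than that of the current plan.

**Theorem 1.** *For arbitrary revenue on $\mathbb R_+$, Replan is 2-preserving and runs in polynomial time.*

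*Proof.* The net cost of the current plan never increases, so (1) holds for $S=\emptyset$. Let $S\ne\emptyset$ have last release date $t$ and farthest location $l$. At time $t$ the server's position satisfies $x\le t$. The candidate for $l$ leaves no request of $S$ unserved, and its makespan is at most

$$t+\max\{x,\,2l-x\}\le t+\max\{t,2l\}\le2T(S).$$

Its net cost is therefore at most $2T(S)-v(S)$. There are at most $|N|$ candidates at each release date. ∎

## 3 Interdependent Penalties on $\mathbb R$ and on Trees

### 3.1 A 2-Preserving Algorithm for Supermodular Revenue

On a tree, $L(S)$ is twice the length of the subtree spanned by $S$ and $o$. This is a submodular function of $S$, so $f=v-L$ is supermodular whenever $v$ is.

The maximizers of $f$ over subsets of $N_t$ are then closed under union. Let $B_t$ be the largest one. Submodular functions can be minimized in polynomial time [9], so $B_t$ can be found by testing, for each request, whether some maximizer contains it.

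> **Algorithm Replan on a tree**
>
> Proceed as on $\mathbb R_+$, with a single candidate at each release date $t$. The candidate is a shortest walk that covers the subtree spanned by $B_t$ and $o$, serves the remaining requests of $B_t$, and ends at $o$.

**Theorem 2.** *For supermodular revenue on a tree, Replan is 2-preserving and runs in polynomial time.*

*Proof.* The sets $B_t$ are nested, by a standard lattice argument [14]. For $s\le t$,

$$f(B_s\cup B_t)\ge f(B_t)+f(B_s)-f(B_s\cap B_t)\ge f(B_t),$$

and hence $B_s\subseteq B_t$. Thus at time $t$ the server lies in the subtree spanned by $B_t$ and $o$. From any point of this subtree, it can cover the subtree and end at $o$ while traversing each part at most twice. The candidate therefore has length at most $L(B_t)$.

As before, (1) holds for $S=\emptyset$. If $S\neq\emptyset$ has last release date $t$, the final net cost is at most

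$$t+L(B_t)-v(B_t)\le t+L(S)-v(S)\le2T(S)-v(S).\qquad∎$$

### 3.2 Lower Bound for Arbitrary Revenue

**Theorem 3.** *Any algorithm that is $c$-competitive for arbitrary revenue on $\mathbb R$ has $c\ge c^*$.*

*Proof.* Suppose $2\le c<c^*$, and fix an integer $m\ge2$. At time 0 release a request $a$ at $1/2$ and requests at $-j/m$ for $1\le j\le m$. All sets of these requests have revenue 0. Since $C_{opt}=0$ if the instance ends here, the server stays at $o$.

At time 1 release $z_1$ at $o$. Sets containing $\{a,z_1\}$ have revenue 10, and all others have revenue 0. Now $C_{opt}\le1$. If nothing else is released, the server must therefore reach $a$, and it first does so at a time $\tau\in[3/2,\,c-1/2]$.

At time $\tau$ release $z_2$ at $o$. Let $a'$ be the request at $-\lfloor m\tau/2\rfloor/m$. Put $v(S)=20$ if $S\supseteq\{a',z_2\}$, and $v(S)=v(S\setminus\{z_2\})$ otherwise. Serving $a'$ and $z_2$ shows that $C_{opt}\le\tau$.

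The online server left $o$ no earlier than time 1, so it has had no time to visit $a'$. It must now do so, because $c\tau<10$. Hence

$$c\tau\ge\tau+\tfrac12+\Big(\tau-\tfrac2m\Big),\qquad\text{and so}\qquad c\ge2+\frac1{2c-1}-\frac2m.$$

Letting $m\to\infty$ gives $c\ge c^*$, a contradiction. ∎

### 3.3 Lower Bound on Preserving Factors for Submodular Revenue

A *customer* has a value and two possible requests, at mirror-image points of the line. The second request may be released later than the first, or never. The revenue is the total value of the customers with at least one served request. This is a weighted coverage function, and so it is submodular.

**Theorem 4.** *Any algorithm that is $c$-preserving for such instances on $\mathbb R$ has $c\ge c^*$.*

The adversary forces the server to make ever longer trips on alternating sides. During each trip it releases small customers on the other side. They are never worth turning back for, but together they force the next trip to be made in full.

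**Setup.** Suppose an algorithm is $c$-preserving with $2\le c<c^*$. Put

$$\delta=c^*-c,\qquad b=c^*-1,\qquad g=b+\tfrac12,\qquad T_k=g^k.$$

The equation for $c^*$ gives

$$b(g-1)=1,\qquad 3g-b=c^*g,\qquad \frac1{2g}=c^*-2.\tag{2}$$

Choose $K$ with $\delta T_K\ge1$.

*Side $k$* is the closed half-line $(-1)^k\mathbb R_+$, and *depth* means distance from $o$. Every customer belongs to a *phase* $k\in\{0,\dots,K\}$. Its first request lies on side $k$, at a depth in $(0,T_k/2]$. Let $U_k(y)$ be the total value of the phase-$k$ customers deeper than $y$.

Let $x(t)$ be the server's position, and let $h(t)=t+|x(t)|$ be the earliest time at which it could be back at $o$. The function $h$ is nondecreasing and 2-Lipschitz.

The server cannot move before the first release, since the instance might be empty. At time $t_0=1/2$ release the first request of one customer from each phase $k$, at depth $T_k/2$. We call this customer, and also the location of its first request, *anchor $k$*. Anchor 0 has value 3, and anchor $k\ge1$ has value $T_k-T_{k-1}$. By telescoping,

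$$\text{the anchors of phases}>k\text{ within depth }y\text{ are worth at most }(2y-T_k)^+\text{ in total.}\tag{3}$$

We construct times $t_0<\dots<t_K$ at which the following hold, where $H_k=h(t_k)$.

- **(I1)** If $k\ge1$, the server is at anchor $k-1$, and $H_k\ge H_{k-1}+T_{k-1}$.
- **(I2)** Customers of phases $<k$ have both requests released. Customers of phases $\ge k$ have only their first request and are unserved. Those of phases $>k$ are just the anchors.
- **(I3)** An offline server can serve all customers of phases $\le k$ with makespan $T_k$.
- **(I4)** $H_k+2y+U_k(y)>cT_k$ for all $0\le y<T_k/2$.

No customer of a phase $\le k$ will be added after $t_k$. The four statements hold for $k=0$. Assume they hold up to $k$. At time $t_k$ the server is on side $k+1$, at depth at most $T_k/2$. From (I1) and (2),

$$H_k\ge\tfrac12+b(T_k-1)\ge\tfrac12T_k,\qquad t_k-|x(t_k)|\ge(c^*-2)T_k.\tag{4}$$

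For $k\ge1$ the last inequality follows from $t_k-|x(t_k)|=H_k-T_{k-1}\ge H_{k-1}\ge T_{k-1}/2$.

If the instance ends at or after $t_k$, then (1) and (I3) imply

$$\Phi:=M+(\text{unserved value of phase }k)-(\text{served value of phases}>k)\le cT_k.\tag{5}$$

Let $\tau$ be the first time after $t_k$ at which the server reaches anchor $k$. Call its trajectory *timely* if $\tau\le(g-\delta)T_k$, or equivalently $\tau+T_k/2\le cT_k$.

**Lemma 1.** *If nothing is released after $t_k$, the trajectory is timely. In particular, $H_k\le(b-\delta)T_k$.*

*Proof.* If the server never moves after $t_k$, then $k=0$ and $\Phi=3>c$, contradicting (5). Otherwise let $y$ and $y'$ be the greatest depths it occupies from $t_k$ on, on sides $k$ and $k+1$ respectively. Then

$$M\ge t_k-|x(t_k)|+2y+2y'=H_k+2y+2\big(y'-|x(t_k)|\big).$$

We apply (3) in three cases.

1. Suppose $y<T_k/2$. Since $2(y'-|x(t_k)|)\ge(2y'-T_k)^+$, we get $\Phi\ge H_k+2y+U_k(y)$. By (I4), this contradicts (5).
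2. Suppose $y,y'\ge T_k/2$. Then $\Phi\ge t_k-|x(t_k)|+2T_k\ge c^*T_k$ by (4), again contradicting (5).
3. Suppose $y\ge T_k/2>y'$. Then $M\ge\tau+2y-T_k/2$, so $\Phi\ge\tau+T_k/2$. By (5), the trajectory is timely.

The last claim follows from $\tau\ge H_k+T_k/2$. ∎

**The next phase.** For $k<K$ and $j\ge0$, let $u_j$ be the first time at which $h=(b+j\delta)T_k$. The adversary acts as follows.

> 1. At time $u_0$, release the second requests of all phase-$k$ customers.
> 2. At each time $u_j<\tau$ with $j\ge1$, release a *small* customer of phase $k+1$, with value $\delta T_k$ and depth $T_{k+1}-u_j$.
> 3. At time $\tau$, release a customer of phase $k+1$ with value $3T_{k+1}$ and depth $T_{k+1}-\tau$. Set $t_{k+1}=\tau$.

Every timely trajectory has four properties.

- **(F1)** $H_k+T_k\le h(\tau)\le cT_k$. Since $H_k<bT_k<H_k+T_k$, we have $t_k<u_0<\tau$.
- **(F2)** Throughout $[u_0,\tau]$ the server is on side $k$ and away from $o$. Otherwise it would be at $o$ at some time $t\in[u_0,\tau]$. Then $t=h(t)\ge bT_k$, which gives $\tau\ge gT_k$.
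- **(F3)** $u_0\ge T_{k+1}/2$, because $bT_k=h(u_0)\le2u_0-H_k\le2u_0-T_k/2$. So all new customers have depths in $[\delta T_k,\,T_{k+1}/2]$.
- **(F4)** No anchor of a later phase is visited during $[t_k,\tau]$. Before $u_0$ we have $2|x|\le h\le bT_k<T_{k+1}$, and afterwards the depth is at most $T_k/2$.

**Lemma 2.** *If the instance ends with the release at some time $u=u_j<\tau$, the trajectory is timely.*

*Proof.* We use induction on $j$. Up to time $u$, the trajectory agrees with the one for the instance that ends with the preceding release. That trajectory is timely, by Lemma 1 or by induction. So the properties above apply up to time $u$.

Let $y$ be the greatest depth reached on side $k$ from $t_k$ on. Let $y'$ be the greatest depth reached on side $k+1$ from $u$ on. The unserved value of phase $k$ is at least $U_k(\max\{y,y'\})$.

The small customers have total value $E=h(u)-bT_k<T_k$. Let $G$ and $G'$ be the values of later phases served on sides $k$ and $k+1$. We claim that

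$$G\le(2y-T_k)^+,\qquad G'\le E+(2y'-T_k)^+,\qquad G'\le2y'.$$

The first two bounds follow from (3). If $2y'\ge T_k$, the third follows from the second. Otherwise only small customers contribute to $G'$. Their depths are at least $\delta T_k$, and are at least $\delta T_k/2$ apart because $h$ is 2-Lipschitz. Hence those within depth $y'$ are worth at most $2y'$.

There are four cases.

1. After $u$, the server reaches anchor $k$ before it reaches $o$. Then $M\ge\tau-T_k/2+2y+2y'$, so $\Phi\ge\tau+T_k/2$. By (5), the trajectory is timely.
2. The server reaches $o$ first, and $y\ge T_k/2$. Then $M\ge h(u)+2y+2y'$, so $\Phi\ge h(u)+T_k\ge c^*T_k$.
3. We have $y'\le y<T_k/2$. Then $M\ge H_k+2y+2y'$, so $\Phi\ge H_k+2y+U_k(y)>cT_k$.
4. We have $y<T_k/2$ and $y<y'$. Then $M\ge h(u)+2y'$, so
$$\Phi\ge bT_k+\min\{2y',T_k\}+U_k(y').$$
If $y'\ge T_k/2$, this is at least $c^*T_k$. Otherwise it exceeds $cT_k$, by (I4) and $H_k<bT_k$.

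Cases 2–4 contradict (5). ∎

*Proof of Theorem 4.* Let $k<K$. By Lemmas 1 and 2 and (F1), only finitely many small customers are released, and the server then reaches anchor $k$ on a timely trajectory. We check the invariants at $t_{k+1}=\tau$.

Statement (I1) follows from (F1), and (I2) follows from (F2) and (F4).

For (I3), the offline server goes straight to anchor $k+1$ and back. On its return it passes depth $y$ at time $T_{k+1}-y$, so it serves every customer of phase $k+1$. Every earlier customer has a request on the same side, at depth at most $T_k/2$. This request was released by time $u_0\le bT_k=T_{k+1}-T_k/2$, so it is served too.

For (I4), if $y<T_{k+1}-\tau$ then $U_{k+1}(y)\ge3T_{k+1}$, which suffices. Otherwise put $u=T_{k+1}-y\le\tau$. Anchor $k+1$ and all small customers released before $u$ are deeper than $y$. Therefore

$$U_{k+1}(y)\ge(T_{k+1}-T_k)+h(u)-(b+\delta)T_k.$$

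Also $H_{k+1}=\tau+T_k/2$, and $h(u)\ge h(\tau)-2(\tau-u)=2u-\tau+T_k/2$. Combining these and using (2),

$$H_{k+1}+2y+U_{k+1}(y)\ge3T_{k+1}-(b+\delta)T_k=c^*T_{k+1}-\delta T_k>cT_{k+1}.$$

The construction thus reaches phase $K$. There (4) and Lemma 1 give

$$\tfrac12+b(T_K-1)\le H_K\le(b-\delta)T_K.$$

So $\delta T_K\le b-\frac12<1$, contrary to the choice of $K$. ∎

## 4 Interdependent Penalties on a General Metric Space

### 4.1 A $c^*$-Preserving Algorithm for Arbitrary Revenue

We make two changes to WOE. The target set minimizes $c^*T(S)-v(S)$, and the departure time depends only on the makespan of the target.

> **Algorithm WOE′**
>
> 0. The initial target is $S=\emptyset$.
> 1. At each release date $t$, minimize $c^*T(S')-v(S')$ over $S'\subseteq N_t$. If the current target is a minimizer, carry on. Otherwise make a minimizer the new target $S$, and go to Step 2.
> 2. Return to $o$ along a shortest path. Then follow an optimal offline route for $S$, delayed by $(c^*-1)T(S)$.

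The next lemma is the return-time calculation of [11, Lemma 3], adapted to this rule.

**Lemma 3.** *If the target changes to $S$ at time $t$, the shortest path brings the server to $o$ by time $(c^*-1)t\le(c^*-1)T(S)$.*

*Proof.* The old target was optimal among sets of earlier requests. So $S$ contains a request released at $t$, and $T(S)\ge t$.

We use induction on the number of changes. The claim is immediate if the server is at $o$, or is still returning after an earlier change. Otherwise it is on a route that left $o$ at time $(c^*-1)T'$ and ends there at time $c^*T'$, for some $T'$. Its distance $d$ from $o$ satisfies

$$d\le t-(c^*-1)T',\qquad d\le c^*T'-t.$$

Multiplying these by $c^*$ and $c^*-1$ and adding gives $(2c^*-1)d\le t$. Hence $t+d\le(c^*-1)t$. ∎

**Theorem 5.** *For arbitrary revenue on any geodesic metric space, WOE′ is $c^*$-preserving.*

*Proof.* By Lemma 3, the server serves its final target $S$ and has makespan at most $c^*T(S)$. Its net cost is at most $c^*T(S)-v(S)$, and $S$ minimizes this expression over all subsets of $N$. ∎

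### 4.2 Lower Bound for Pairs of Complements

Call revenue *pairwise* if some pairs of requests carry nonnegative values, and $v(S)$ is the total value of the pairs contained in $S$. Pairwise revenue is supermodular.

**Theorem 6.** *Any algorithm that is $c$-competitive for pairwise revenue in the Euclidean plane has $c\ge c^*$.*

*Proof.* Suppose $2\le c<c^*$. Let $a=(1/2,0)$, and let $\varepsilon=1/m$ for an integer $m\ge100$. For each multiple $\lambda$ of $\varepsilon^2$ in $[5/4,2]$, let $Q_\lambda$ be the boundary of the rhombus with diagonal $oa$ and perimeter $\lambda$.

Trim length $\varepsilon$ from both ends of every side of every rhombus. The resulting closed *pieces* are pairwise disjoint. Let $\kappa>0$ be the least distance between two of them, and put $J=3/\kappa+1$ and $\eta=\min\{\kappa,\varepsilon/(J+1)\}$. Mark points along each piece at spacing $\eta$. Then $Q_\lambda$ has at least $(\lambda-8\varepsilon)/\eta$ marked points.

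At time 0 release requests at $a$ and at all marked points, with no valuable pairs. The server stays at $o$. At time 1 release $z_1$ at $o$, and give the pair $\{a,z_1\}$ value 10. As in Theorem 3, the server first reaches $a$ at a time $\tau\in[3/2,\,c-1/2]$.

By then it has traveled less than 1, so it has visited at most $1/\eta+1$ marked points. At least $m$ of the perimeters lie in $[\tau-\varepsilon,\tau]$. Choose such a $\lambda$ for which at most $\varepsilon(1/\eta+1)$ marked points of $Q_\lambda$ have been visited.

At time $\tau$ release $z_2$ at $o$, and give value 10 to every pair formed by $z_2$ and a marked point of $Q_\lambda$. Going around $Q_\lambda$ and then serving $z_1$ and $z_2$ shows that $C_{opt}\le\tau$. Since $c\tau<10$, the online server must visit all remaining marked points of $Q_\lambda$.

Shortcut its remaining route to a polygonal path $\Pi$ from $a$ to $o$ whose inner vertices are these points. The length of $\Pi$ is at most $(c-1)\tau<3$. Its inner vertices therefore split into at most $J$ consecutive runs, each inside a single piece.

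Let $F\subseteq Q_\lambda$ be the set traced during these runs. It is a union of at most $J$ disjoint segments and contains at least $(\lambda-9\varepsilon)/\eta-1$ marked points. Its length is thus at least

$$\lambda-9\varepsilon-(J+1)\eta\ge\lambda-10\varepsilon.$$

For all $\xi\in(0,1/2)$ outside a set of measure at most $10\varepsilon$, the vertical line at $\xi$ meets $F$ in two points and avoids the vertices of $\Pi$. This line separates $a$ from $o$, so $\Pi$ crosses it an odd number of times, and hence at least three times. After one traversal of $F$ is removed from $\Pi$, the remainder still crosses each such line. The remainder therefore has length at least $1/2-10\varepsilon$.

So $\Pi$ has length at least $\lambda+\frac12-20\varepsilon\ge\tau+\frac12-21\varepsilon$, and

$$c\ge2+\frac1{2\tau}-21\varepsilon\ge2+\frac1{2c-1}-21\varepsilon.$$

Letting $\varepsilon\to0$ gives $c\ge c^*$, a contradiction. ∎

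### 4.3 A 2-Competitive Algorithm for Submodular Revenue

We use a subroutine for the problem without release dates. Given requests $X$ and a submodular revenue $w$ on $X$, a *$\rho$-approximation* returns a set $S\subseteq X$ and a closed tour from $o$ through $S$ whose length $\ell$ satisfies

$$\ell+w(X)-w(S)\le\rho\min_{S'\subseteq X}\{L(S')+w(X)-w(S')\}.$$

Put $\theta=(1+\sqrt{1+8\rho})/2$. Then $\theta(\theta-1)=2\rho$ and $2\le\theta\le2\rho$.

In the algorithm, $A$ is the set served so far, and $s$ and $e$ are the start and end times of the latest tour. Initially $e=0$. The server is *free* when it is not on a tour.

> **Algorithm Two Proposals**
>
> 1. While free at time $t$, keep two proposals, recomputed after each release and each return.
>
>    1a. Apply the subroutine to $N_t$ with revenue $v$.
>
>    1b. If a tour has been made, apply it to $N_t\setminus N_s$ with revenue $w(S)=v(N_s\cup S)-v(N_s)$.
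> 2. The *score* of a proposal $(S,\ell)$ is $\ell+v(N_t)-v(A\cup S)$. Let $\sigma$ be the smaller score.
> 3. Start the corresponding tour as soon as both (i) $\sigma\le(\theta-1)t$ and (ii) $t+\sigma<e+v(N_t)-v(A)$ hold. Complete the tour, serving only the proposed requests, and go to Step 1.

Condition (ii) says that the tour strictly lowers the net cost $e-v(A)$. Each tour therefore serves a new request, and there are at most $|N|$ tours.

**Theorem 7.** *For submodular revenue on any geodesic metric space, Two Proposals with a $\rho$-approximation has competitive ratio at most*

$$\rho+\frac\theta2=\frac{4\rho+1+\sqrt{1+8\rho}}4.$$

*In particular, it is 2-competitive with an exact subroutine.*

*Proof.* Let $S^*$ be optimal, with $T^*=T(S^*)$ and $P^*=P(S^*)$. If $S^*=\emptyset$, we are done, since the net cost never exceeds 0. Write $\Delta_t=v(N)-v(N_t)\ge0$.

Suppose the server is free at time $t$ and (i) holds. Either it starts a tour, which brings the net cost to $t+\sigma-v(N_t)$, or the net cost is already at most this value. In both cases

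$$C\le t+\sigma+\Delta_t.\tag{6}$$

For $t\ge T^*$ we have $S^*\subseteq N_t$, so proposal 1a gives

$$\sigma\le\rho(C_{opt}-\Delta_t),\qquad\text{and hence}\qquad\sigma+\Delta_t\le\rho\,C_{opt}.\tag{7}$$

Put $\bar t=\theta C_{opt}/2\ge T^*$. Since $(\theta-1)\bar t=\rho C_{opt}$, condition (i) holds whenever the server is free at or after $\bar t$. There are three cases.

1. The server is free at time $\bar t$. Then (6) and (7) give $C\le\bar t+\rho C_{opt}$.
2. At time $\bar t$ it is on a tour that started at a time $s\ge T^*$. Applying (6) and (7) at time $s$ gives the same bound.
3. At time $\bar t$ it is on a tour that started at $s<T^*$ and ends at $e>\bar t$. Let $A\subseteq N_s$ be the served set at the end of this tour, and put $D=v(N_s)-v(A)$. Condition (i) at time $s$ gives $e+D\le\theta s$. Since $e>\bar t$, it follows that $s>T^*/2$.

   At time $s$ the offline server is within distance $T^*-s$ of $o$, and it serves all of $S^*\setminus N_s$ afterwards. Hence $L(S^*\setminus N_s)\le2(T^*-s)$.

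   Let $(S,\ell)$ be proposal 1b at time $e$. By submodularity, $v(A\cup S)-v(A)\ge v(N_s\cup S)-v(N_s)$. Comparing this proposal with $S^*\setminus N_s$ gives
$$\sigma\le D+\ell+v(N_e)-v(N_s\cup S)\le D+\rho\big(2(T^*-s)+P^*-\Delta_e\big).$$
   Now apply (6) at time $e$. Since $\theta\le2\rho$ and $s>T^*/2$,
$$C\le\theta s+2\rho(T^*-s)+\rho P^*\le\Big(\rho+\frac\theta2\Big)T^*+\rho P^*.\qquad∎$$

If $v$ is additive, so is the revenue in both subroutine calls. For that offline problem, Blauth, Klein and Nägele [6, Theorem 1] give a deterministic polynomial-time 1.599-approximation.

**Corollary 1.** *With additive penalties, there is a 2.78-competitive algorithm on any geodesic metric space that runs in polynomial time, given the pairwise distances among $o$ and the requests.*

### 4.4 Lower Bound on Preserving Factors for Additive Penalties

Additive penalties admit a 2-preserving algorithm on every tree and a 2-competitive algorithm on every space. The first guarantee does not extend to all spaces.

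**Theorem 8.** *There is a finite metric graph on which any $c$-preserving algorithm for additive penalties has $c\ge49/24$.*

*Proof.* Join $o$ to each of two vertices $p,q$ by two parallel edges of length 7. Join $p$ and $q$ by an edge of length 6. Attach a leaf $a$ to $p$ by an edge of length 2. Suppose $c<49/24$, so that $20c<41$. Let $h(t)$ be $t$ plus the server's distance from $o$.

At time 7 release requests at $p,q,a$ with penalties $13,13,4$. The request at $a$ always costs at least 4, in travel on its own edge or in penalty. Starting from $o$, the other two cost at least $\min\{20,\,14+13,\,26\}=20$. Thus:

(†) If the server is at $o$ at a time $t\le M$ with these three requests unserved, then $C\ge t+24$.

If the instance ends here, then $C\le P(\emptyset)=30$. By (†), the server does not move. The adversary continues in three steps.

1. At time 20 release a request at $o$ with penalty 100. If the instance ends here, comparison with the tour $o,p,q,o$ gives $C<45$. The server must visit $p$ or $q$, since otherwise $C\ge50$.

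   Let $u\ge21.5$ be the first time at which $h=23$. By (†), the server is then inside an edge from $o$ to some $z\in\{p,q\}$. Let $z'$ be the other of these two vertices.

2. At time $u$ release a request with penalty 2 on the parallel edge from $o$ to $z$, at distance $24-u$ from $o$. If the instance ends here, then $C<47$. By (†), the server reaches $z$ before returning to $o$. If it does so at time $\tau$, then $C\ge\tau+13+4$, so $\tau<30$.

   Let $r\ge u+1$ be the first time at which $h=25$. The server is then at distance $25-r$ from $o$, so it cannot reach $z$ before time $2r-18\ge27$. In particular, $r<24$.

3. At time $r$ release a request with penalty 100 on the same parallel edge, at distance $24-r$ from $o$. The offline server visits $z'$ and then $z$, makes the detour to $a$, and returns along that edge. It serves everything by time 24, so we must have $C<49$.

If the online server now returns to $o$ before reaching $z$, then $C\ge49$ by (†). If it goes on to $z$ and rejects the request at $z'$, then $C\ge27+7+13+4>49$.

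Otherwise let $\xi\le2.5$ be the distance from $o$ of the farthest of the last two requests that it serves. A route from $z$ to $o$ through $z'$ and this point has length at least $\min\{13+2\xi,\,21\}=13+2\xi$. Before counting the penalty 2, the cost is therefore at least

$$(2r-18)+(13+2\xi)+4=2r+2\xi-1.$$

If $\xi=24-u$, this is at least 49. If $\xi=24-r$, it equals 47, and the penalty 2 is also paid. In every case $C\ge49$, a contradiction. ∎

## 5 Conclusions

Dependence between requests raises the optimal deterministic competitive ratio of the Online TSP with Flexible Service from 2 to exactly $(5+\sqrt{17})/4$. Substitutes alone never cause this increase. Complements alone cause it in the plane, but not on trees. If the offline penalty must be counted with factor one, substitutes force the same constant already on the line.

Two questions remain open. The first is the optimal preserving factor for additive penalties on general spaces, which lies between $49/24$ and $c^*$. The second concerns guarantees of the form $C\le\alpha T(S)+\gamma P(S)$ for submodular revenue. Our results show that the least possible $\alpha$ is $c^*$ at $\gamma=1$ and 2 at $\gamma=2$. The curve between these points is unknown.
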